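\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{{}^cD^\alpha_{a^+}}
\newcommand{\di}[1]{\langle #1\rangle}

\begin{document}

\title[Fractional calculus of variations and the Brjuno condition]{Fractional Calculus of Variations: endpoint series and the Brjuno condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Ferreira's weighted variational problem with a Caputo derivative of order $0<\alpha<1$ and a real-analytic Lagrangian. Consider a minimizer that has a continuous Caputo derivative and satisfies the strict Legendre condition. We show that it is analytic inside the interval and that, if $\alpha$ is a Brjuno number, it is a convergent series in $s$ and $s^\alpha$ near each endpoint, $s$ being the distance to that endpoint. For curves in dimension at least two the Brjuno condition is also necessary: for every other order there is a problem whose minimizer has no such series at the terminal point. In dimension one we obtain a weaker necessary condition.
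\end{abstract}

\maketitle

\section{Introduction}

In the classical calculus of variations, a $C^1$ minimizer of an analytic Lagrangian that satisfies the strict Legendre condition solves an analytic differential equation. It is therefore analytic on the closed interval and is the sum of its Taylor series near each point.

In the fractional theory, which goes back to Riewe \cite{Riewe} and Agrawal \cite{Agrawal}, the endpoints are a delicate matter. Ferreira \cite{Ferreira} observed that, for $\alpha<1$, the integral of $({}^cD^\alpha_{0^+}y)^2$ over $[0,1]$, with $y(0)=0$ and $y(1)=1$, has no minimizer whose Caputo derivative is continuous up to $t=1$. He proposed to study instead
\begin{equation}\label{P}
\begin{gathered}
\mathcal L(y)=\frac1{\Gamma(\alpha)}\int_a^b(b-t)^{\alpha-1}L(t,y(t),\cD y(t))\,dt\rightarrow\min,\\
y(a)=y_a,\quad y(b)=y_b,
\end{gathered}
\end{equation}
in the space $\mathcal F$ of functions that are continuous on $[a,b]$ together with their Caputo derivative. The model problem then has the solution $t^\alpha$, whatever the order. Necessary conditions of first and second order for vector-valued problems of this kind were later established in \cite{BF}.

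We ask whether this formulation also recovers the classical analyticity theorem, and whether it does so for every order. The solution $t^\alpha$ indicates what to expect: near $b$ a minimizer should be a convergent series
\begin{equation}\label{series}
y(t)=\sum_{n,k\ge0}y_{nk}\,(b-t)^{n+k\alpha},
\end{equation}
and similarly near $a$. For analytic Caputo initial value problems such a series does converge at the initial point, for all $\alpha$ \cite{Lubich}. The Euler--Lagrange equation, however, contains a left and a right operator. When $L$ depends on $y$, the right operator creates powers of $(b-t)^\alpha$. The left operator acts on them by
\[
I^\alpha_{a^+}(b-t)^\beta=\frac{\Gamma(1+\beta)}{\Gamma(1+\beta+\alpha)}\,\frac{\sin\pi\beta}{\sin\pi(\beta+\alpha)}\,(b-t)^{\beta+\alpha}+\text{a function analytic at }b,
\]
so the small divisors $\sin\pi k\alpha$ enter the coefficients of \eqref{series}.

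The answer turns out to be arithmetic. Let $q_j$ be the denominators of the continued fraction convergents of $\alpha$. One calls $\alpha$ a \emph{Brjuno number} if it is irrational and
\begin{equation}\label{brjuno}
\sum_j\frac{\log q_{j+1}}{q_j}<\infty.
\end{equation}
Almost every number has this property, while those that lack it form a residual set. We prove that, for curves in $\R^d$ with $d\ge2$, \emph{all minimizers in $\mathcal F$ of analytic Lagrangians that satisfy the strict Legendre condition have the form \eqref{series} near $b$ if, and only if, $\alpha$ is a Brjuno number}. Sufficiency holds also for $d=1$, and at both endpoints. For $d=1$ we only show that it is necessary for $\alpha$ to be irrational and for the terms of \eqref{brjuno} to be bounded.

\begin{remark}
Condition \eqref{brjuno} comes from linearization problems \cite{Brjuno}. Its optimality was proved by Yoccoz \cite{Yoccoz} for holomorphic germs, using renormalization, and by Davie \cite{Davie} for the semistandard map, whose series has terms of one sign. Our sufficiency proof rests on a lemma from \cite{Davie}. Necessity is the main part of this work. We have no map to renormalize and our divisors change sign, so we use a different argument, based on the maximal term of Wiman--Valiron theory \cite{Hayman}. The deformation argument in Example \ref{ex3} is due to P\'erez-Marco \cite{PM}, following Il'yashenko. Small divisors are also known to occur in expansions of solutions of linear elliptic problems at corners; see \cite{CDDM}.
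\end{remark}

In Section \ref{s2} we collect the formulas and known results that we need. Section \ref{s3} contains the main theorem, the proof of sufficiency, and a divergence theorem for formal series. The examples of Section \ref{s4} complete the proof of necessity.

\section{Fractional calculus and continued fractions}\label{s2}

Throughout, $0<\alpha<1$. We write $\di x$ for the distance from $x$ to $\mathbb Z$, and $C$ for constants that may change from line to line. We use the standard operators \cite{Kilbas}
\[
I_{a^+}^\alpha u(t)=\frac{1}{\Gamma(\alpha)}\int_a^t(t-x)^{\alpha-1}u(x)dx,\quad I_{b^-}^\alpha u(t)=\frac{1}{\Gamma(\alpha)}\int_t^b(x-t)^{\alpha-1}u(x)dx,
\]
and $\cD y=\frac{d}{dt}I^{1-\alpha}_{a^+}(y-y(a))$. A function $y:[a,b]\to\R^d$ belongs to $\mathcal F$ exactly when $y=y(a)+I^\alpha_{a^+}v$ with $v$ continuous, and then $v=\cD y$.

Put $\ell=b-a$. Unless we say otherwise, functions on $[a,b]$ are regarded as functions of $s=b-t\in[0,\ell]$. For $0<r\le\ell$ define
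\[
J_ru(s)=\frac1{\Gamma(\alpha)}\int_s^r(x-s)^{\alpha-1}u(x)dx,\qquad Ku(s)=s^{1-\alpha}I^\alpha_{0^+}[x^{\alpha-1}u(x)](s).
\]
Thus $J=J_\ell$ is $I^\alpha_{a^+}$ written in the new variable. The operators $J_r$, $K$ and $I^\alpha_{0^+}$ have positive kernels and norm $O(r^\alpha)$ on $C[0,r]$. Fubini's theorem gives
\begin{equation}\label{parts}
\int_0^\ell s^{\alpha-1}u\,Jv\,ds=\int_0^\ell s^{\alpha-1}v\,Ku\,ds,
\end{equation}
and the beta integral gives, for $\beta\ge0$,
\begin{equation}\label{Kpow}
Ks^\beta=\frac{\Gamma(\beta+\alpha)}{\Gamma(\beta+2\alpha)}s^{\beta+\alpha},\qquad I^\alpha_{0^+}s^\beta=\frac{\Gamma(\beta+1)}{\Gamma(\beta+\alpha+1)}s^{\beta+\alpha}.
\end{equation}
To treat $J_r$ we use the binomial series
\begin{equation}\label{kernel}
\frac{(x-s)^{\alpha-1}}{\Gamma(\alpha)}=\sum_{m\ge0}\omega_ms^mx^{\alpha-1-m},\quad 0\le s<x,\qquad 0<\omega_m\le C(1+m)^{-\alpha}.
\end{equation}
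Since $\sum\omega_m^{2/\alpha}<\infty$, H\"older's inequality yields
\begin{equation}\label{holder}
\sum_{m\ge0}\frac{\omega_m}{|x-m|}\le\frac C{\di x},\qquad x\in\R\setminus\mathbb Z.
\end{equation}

\begin{proposition}\label{pJ}
Let $\beta\ge0$. If $\beta+\alpha\notin\mathbb Z$, then
\begin{equation}\label{Jpow}
J_rs^\beta=\sum_{m\ge0}\omega_m\frac{r^{\beta+\alpha-m}s^m-s^{\beta+\alpha}}{\beta+\alpha-m},
\end{equation}
and the total coefficient of $s^{\beta+\alpha}$ is $\Gamma(-\beta-\alpha)/\Gamma(-\beta)$. If $\beta+\alpha=m\in\mathbb Z$, then $J_rs^\beta$ is the sum of $-\omega_ms^m\log s$ and a convergent power series in $s$.
\end{proposition}

\begin{proof}
Integrate \eqref{kernel} term by term. The identity $\sum_m\omega_m/(m+x)=\Gamma(x)/\Gamma(x+\alpha)$ is the beta integral for $x>0$, and it extends to $x=-\beta-\alpha$ by analytic continuation.
\end{proof}

\begin{proposition}\label{pR}
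Let $E\ge1$ be an integer and let $u\in C[0,r]$ satisfy $|u(s)|\le(s/r)^E$. Then $J_ru=\sum_{m<E}e_ms^m+\tilde u$, where
\[
\sum_{m<E}|e_m|r^m+\sup_{0<s\le r}(r/s)^E|\tilde u(s)|\le Cr^\alpha.
\]
\end{proposition}

\begin{proof}
We have $J_ru=\sum_m\omega_ms^m\int_s^rx^{\alpha-1-m}u\,dx$. Let $t_m=\omega_mr^\alpha/|E+\alpha-m|$. For $m\ge E$ the $m$th term has modulus at most $t_m(s/r)^E$. For $m<E$ write $\int_s^r=\int_0^r-\int_0^s$. The first part gives $e_ms^m$ with $|e_m|r^m\le t_m$, and the second is again bounded by $t_m(s/r)^E$. Now apply \eqref{holder}.
\end{proof}

\begin{remark}\label{rexp}
Let $\alpha$ be irrational. Then the exponents $\beta=n+k\alpha$, with integers $n,k\ge0$, are distinct. We say that $u$ has the \emph{expansion} $\hat u=\sum u_{nk}s^nz^k$ if
\[
u(s)=\sum_{n+k\alpha<E}u_{nk}s^{n+k\alpha}+O(s^E),\qquad s\to0,
\]
for every $E$. Here $z$ is a formal variable standing for $s^\alpha$. Expansions are unique and respect substitution into analytic functions, and $K$ acts on them termwise by \eqref{Kpow}. By Propositions \ref{pJ} and \ref{pR}, the expansion of $Ju$ is obtained by applying $s^\beta\mapsto\frac{\Gamma(-\beta-\alpha)}{\Gamma(-\beta)}s^{\beta+\alpha}$ termwise and adding a formal power series in $s$ alone.
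\end{remark}

For irrational $\alpha$ we recall \cite{Khinchin} that $q_j\ge2^{(j-1)/2}$, that $\di{q_j\alpha}<1/q_{j+1}$, and that $\di{k\alpha}>1/(2q_j)$ for $0<k<q_j$. The points $k\alpha$, $0\le k<q_j$, are therefore $1/(2q_j)$-separated modulo $1$. Hence, for large $j$,
\begin{equation}\label{cf}
\sum_{0<k<q_j}\frac1{\di{k\alpha}}\le Cq_j\log q_j.
\end{equation}

\begin{proposition}[Davie's lemma \cite{Davie}; see also \cite{CM}]\label{pD}
If $\alpha$ is a Brjuno number, there are a constant $B_0$ and a function $g$ on the nonnegative integers such that $0\le g(k)\le B_0k$, $g(k)+g(k')\le g(k+k')$, and $g(k)-g(k-1)\ge-\log|e^{2\pi ik\alpha}-1|$ for $k\ge1$.
\end{proposition}

Consequently the weight $\Omega(k)=e^{B_0k-g(k)}$ satisfies $\Omega(0)=1$ and
\begin{equation}\label{weight}
\Omega\ge1,\qquad\Omega(k+k')\le\Omega(k)\Omega(k'),\qquad\Omega(k+1)\le C\di{(k+1)\alpha}\,\Omega(k).
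\end{equation}

Finally, we need two inequalities for a real polynomial $Q$ of degree at most $n$ \cite[Section 5.1]{BE}. Bernstein's inequality gives $|Q'(0)|\le(n/\delta)\max_{[-\delta,\delta]}|Q|$. Remez's inequality gives $\max_{[0,1]}|Q|\le(4/|Z|)^n\sup_Z|Q|$ for every $Z\subset[0,1]$ of measure $|Z|>0$.

\section{Problem formulation and main results}\label{s3}

We consider \eqref{P} for $\R^d$-valued $y\in\mathcal F$. The Lagrangian $L(t,y,v)$ is always real-analytic on a neighbourhood of $[a,b]\times\R^{2d}$. A minimizer is called \emph{nondegenerate} if $L_{vv}(t,y(t),\cD y(t))$ is positive definite for all $t\in[a,b]$. We say that $y$ has a \emph{convergent series at $b$} if \eqref{series} holds near $b$ with absolute convergence. The definition at $a$ is the same, with $t-a$ in place of $b-t$.

\begin{theorem}\label{main}
Let $0<\alpha<1$ and $d\ge2$. The following are equivalent.
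\begin{enumerate}
\item[(a)] For all analytic $L$ and all $y_a,y_b\in\R^d$, every nondegenerate minimizer of \eqref{P} in $\mathcal F$ has a convergent series at $b$.
\item[(b)] $\alpha$ is a Brjuno number.
\end{enumerate}
\end{theorem}

That (b) implies (a) is part of Theorem \ref{pos}. The converse is proved in Examples \ref{ex1} and \ref{ex2}, by means of Theorem \ref{div}.

Let $y\in\mathcal F$ be a minimizer, and put $v=\cD y$ and $p=L_v(t,y,v)$. Ferreira's integral form of the Euler--Lagrange equation \cite[Theorem 3.3]{Ferreira}, applied to each component, states that $p+KL_y$ is a constant $p_b$. Hence
\begin{equation}\label{EL}
y=y_a+Jv,\qquad p=p_b-KL_y.
\end{equation}

\begin{remark}\label{rconv}
Conversely, \eqref{EL} and \eqref{parts} imply that the first variation vanishes. So if $L$ is convex in $(y,v)$, every solution $y\in\mathcal F$ of \eqref{EL} is a minimizer for its own boundary values.
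\end{remark}

\subsection*{Convergence}

Let $\alpha$ be irrational. For an integer $E\ge1$, let $\mathcal A_r^E$ be the space of functions $u=\sum_{n+k\alpha<E}u_{nk}s^{n+k\alpha}+\tilde u$ in $C[0,r]$ with finite norm
\[
\|u\|=\sum_{n+k\alpha<E}|u_{nk}|r^{n+k\alpha}+\sup_{0<s\le r}(r/s)^E|\tilde u(s)|.
\]
If $\alpha$ is a Brjuno number, let $\mathcal A_r^\infty$ be the space of series $u=\sum u_{nk}s^{n+k\alpha}$ with finite norm $\|u\|=\sum|u_{nk}|\Omega(k)r^{n+k\alpha}$. All these spaces are Banach algebras, the last one by \eqref{weight}. Their norms dominate the supremum norm, and $\|1\|=1$, $\|s\|=r$.

\begin{lemma}\label{lop}
Fix $E\le\infty$, where $E=\infty$ is allowed only for Brjuno $\alpha$. The operators $J_r$, $K$ and $I^\alpha_{0^+}$ have norm $O(r^\alpha)$ on $\mathcal A_r^E$ as $r\to0$. If $u\in L_1[0,\ell]$ is bounded near $0$, then $Ju-J_ru-(Ju)(0)$ has norm $O(r^\alpha)$ in $\mathcal A_r^E$.
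\end{lemma}

\begin{proof}
Let $\beta=n+k\alpha$. For $E=\infty$, formulas \eqref{Jpow}, \eqref{holder} and \eqref{weight} give
\[
\|J_rs^\beta\|\le Cr^{\beta+\alpha}\frac{1+\Omega(k+1)}{\di{(k+1)\alpha}}\le Cr^{\beta+\alpha}\Omega(k)=Cr^\alpha\|s^\beta\|.
\]
For finite $E$ the first inequality holds with $\Omega=1$, only finitely many $k$ occur, and the remainder is covered by Proposition \ref{pR}. For $K$ and $I^\alpha_{0^+}$ we use \eqref{Kpow}, the bound $\Omega(k+1)\le C\Omega(k)$, and, for the remainder, the positivity of the kernels.

Next, $Ju-J_ru=\sum_m\omega_ms^m\int_r^\ell x^{\alpha-1-m}u\,dx$. The term $m=0$ differs from $(Ju)(0)$ by $O(r^\alpha)$. If $u$ is bounded, the other terms have total norm at most $Cr^\alpha\sum_{m\ge1}\omega_m/(m-\alpha)$. If $u$ vanishes near $0$, their total norm is $O(r)$. A general $u$ is a sum of two such functions.
\end{proof}

\begin{theorem}\label{pos}
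Let $d\ge1$, let $L$ be analytic, and let $y\in\mathcal F$ be a nondegenerate minimizer of \eqref{P}.
\begin{enumerate}
\item[(i)] For every $0<\alpha<1$, the functions $y$, $v$ and $p$ are real-analytic on $(a,b)$.
\item[(ii)] If $\alpha$ is irrational, they have expansions, in the sense of Remark \ref{rexp}, at both endpoints.
\item[(iii)] If $\alpha$ is a Brjuno number, they have convergent series at both endpoints.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t_0\in[a,b]$. By the implicit function theorem, the Legendre transform $H(t,y,p)$ of $L$ is defined and analytic near $(t_0,y(t_0),p(t_0))$. Since $v$ is continuous, we have $v=H_p$ and $L_y=-H_y$ along the minimizer for $t$ near $t_0$.

We use the following principle. Let $\Sigma_r$ be intervals shrinking to $t_0$. Let $\mathcal A_r\subset C(\Sigma_r)$ be Banach algebras whose norms dominate the supremum norm, with $\|1\|=1$ and $\|t-t_0\|\le r$. Suppose that a continuous vector function $X$ satisfies
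\begin{equation}\label{fix}
X=X(t_0)+G_r+A_r\Psi(t,X)\quad\text{on }\Sigma_r.
\end{equation}
Here $\Psi$ is analytic at $(t_0,X(t_0))$, the norm of $G_r$ in $\mathcal A_r$ tends to $0$, and the linear operators $A_r$ have norms tending to $0$ both on $\mathcal A_r$ and on $C(\Sigma_r)$. Then the components of $X$ belong to $\mathcal A_r$ for small $r$.

Indeed, the Taylor series of $\Psi$ shows that $X\mapsto\Psi(t,X)$ is bounded and Lipschitz on a ball of fixed radius about $X(t_0)$, in either algebra, uniformly for small $r$. So the right side of \eqref{fix} is a contraction of both balls. The two fixed points coincide, and the given $X$ lies in the ball of $C(\Sigma_r)$ by continuity. Moreover $\|X-X(t_0)\|\to0$, so analytic functions of $(t,X)$ also belong to $\mathcal A_r$ for small $r$.

For $t_0=b$ take $X=(y,p)$ and $\mathcal A_r=\mathcal A_r^E$. By \eqref{EL},
\[
y=y_b+\big[Jv-J_rv-(Jv)(0)\big]+J_rH_p,\qquad p=p_b+KH_y.
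\]
Regarding the bracket as a given function, we see from Lemma \ref{lop} that this has the form \eqref{fix}. The finite values of $E$ give (ii) at $b$, and $E=\infty$ gives (iii) at $b$.

For $t_0<b$ we return to the variable $t$ and take $X=(y,\tilde p)$, where $\tilde p=(b-t)^{\alpha-1}p$. Then
\begin{equation}\label{EL2}
y=y_a+I^\alpha_{a^+}v,\qquad\tilde p=p_b(b-t)^{\alpha-1}-I^\alpha_{b^-}[(b-\cdot)^{\alpha-1}L_y].
\end{equation}
If $t_0=a$, the variable $s=t-a$ turns the two integrals into $I^\alpha_{0^+}$ and $J$, and Lemma \ref{lop} applies as before.

If $a<t_0<b$, let $\Sigma_r=[t_0-r,t_0+r]$. Let $\mathcal A_r$ consist of the functions that are continuous on the square $|\operatorname{Re}(t-t_0)|+|\operatorname{Im}t|\le r$ and holomorphic inside, with the supremum norm. Split the integrals in \eqref{EL2} at $t_0-r$ and at $t_0+r$, respectively. The inner parts, taken along segments from these two vertices, are operators of norm $O(r^\alpha)$. The outer parts belong to $\mathcal A_r$ by dominated convergence. They differ by $O(r^\alpha)$ from the values of the whole integrals at $t_0$: the points $|x-t_0|\le3r$ contribute $O(r^\alpha)$, and elsewhere the kernel changes by $O(r|x-t_0|^{\alpha-2})$. The principle now gives (i).
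\end{proof}

The coefficients of the integer powers of $s$ depend on the whole minimizer. Those of the pure powers of $s^\alpha$ obey a closed recursion. For irrational $\alpha$ define operators on formal series in $z$ by $\mathbf Jz^{k-1}=\lambda_kz^k$ and $\mathbf Kz^{k-1}=\kappa_kz^k$, $k\ge1$, where
\begin{equation}\label{mult}
\lambda_k=\frac{\Gamma(-k\alpha)}{\Gamma(\alpha-k\alpha)}=\frac{\Gamma(1+(k-1)\alpha)}{\Gamma(1+k\alpha)}\,\frac{\sin\pi(k-1)\alpha}{\sin\pi k\alpha},\qquad\kappa_k=\frac{\Gamma(k\alpha)}{\Gamma(k\alpha+\alpha)}.
\end{equation}
We also write $\kappa_1=\Gamma(\alpha)/\Gamma(2\alpha)$ when $\alpha$ is rational.

\begin{corollary}\label{cformal}
Under the assumptions of Theorem \ref{pos}, let $\alpha$ be irrational and let $\hat y,\hat p$ be the expansions at $b$. Then $Y(z)=\hat y(0,z)$ and $P(z)=\hat p(0,z)$ form the unique formal solution of
\begin{equation}\label{formal}
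Y=y_b+\mathbf JH_p(b,Y,P),\qquad P=p_b+\mathbf KH_y(b,Y,P).
\end{equation}
\end{corollary}

\begin{proof}
Apply Remark \ref{rexp} to \eqref{EL} and set the formal variable $s$ equal to $0$. The solution is unique because $\mathbf J$ and $\mathbf K$ raise degrees.
\end{proof}

\subsection*{Divergence}

In the rest of this section $\alpha$ is irrational and not a Brjuno number. Let $M\ge1$, and define an operator on formal series by $Tz^{k-M}=\tau_kz^k$, $k\ge M$, with real $\tau_k$. Put $\tau_k=0$ for $k<M$. We assume that there are $\mu>1$, an integer $m_0\ge0$ and a constant $C$ such that, for all large $j$ and $N=q_j+m_0$,
\begin{equation}\label{hyp}
\sum_{k<N}k^\mu|\tau_k|\le CN\log N,\qquad N^\mu|\tau_N|\ge C^{-1}q_{j+1}-C.
\end{equation}

Let $\mathcal E$ be the Fr\'echet space of entire functions $f=\sum f_{lm}z^lw^m$ with real coefficients, with the norms $\|f\|_R=\sum|f_{lm}|R^{l+m}$, $R\ge1$. The equation
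\[
W=Tf(z,W)
\]
has a unique formal solution $W_f=\sum_{k\ge1}c_k(f)z^k$. By induction, $c_k(f)$ is a polynomial of degree at most $k$ in finitely many $f_{lm}$.

Retain only the large indices $j$ with $\log q_{j+1}\ge q_j/(\log q_j)^2$. The others contribute a finite amount to \eqref{brjuno}, because $q_j$ grows exponentially. Enumerate the retained indices as $j(1)<j(2)<\cdots$, and put
\[
N_i=q_{j(i)}+m_0,\qquad\varepsilon_i=\frac{\log q_{j(i)+1}}{2N_i}.
\]
Then, for large $i$,
\begin{equation}\label{scales}
|\tau_{N_i}|\ge e^{\varepsilon_iN_i},\qquad\varepsilon_i\ge\frac1{3(\log N_i)^2},\qquad\log N_{i+1}\ge\sqrt{N_i},\qquad\sum_i\varepsilon_i=\infty.
\end{equation}
The numbers $\varepsilon_i$ may tend to zero, so the effects of many divisors have to be added up. The next lemma shows that each of them can be made to reduce the radius by the factor $e^{-\varepsilon_i/2}$, whatever the signs of the $\tau_k$. Put $\gamma=(\mu-1)/(10\mu)<1/10$.

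\begin{lemma}\label{step}
Fix $R\ge1$, $B>0$ and $\rho_0>0$. The following holds for all large $i$, with $N=N_i$ and $D=N^\gamma$. Let $f$ be a real polynomial with $\deg f\le D$ and $\|f\|_R\le B$. Suppose that
\[
|c_{k_0}(f)|\ge R\rho^{-k_0}\quad\text{for some }k_0\le D\text{ and }\rho\in[\rho_0,R].
\]
Then there is a real monomial $g$, with $\deg g\le N$ and $\|g\|_R\le1/N$, such that
\[
|c_N(f+g)|\ge R\big(\rho e^{-\varepsilon_i/2}\big)^{-N}.
\]
\end{lemma}

\begin{proof}
Constants, and the meaning of ``large'', depend only on $T,R,B,\rho_0$. Write $c_k=c_k(f)$, and put $N'=\lfloor N^{1-4\gamma}\rfloor\ge D$ and $\Delta=N^{1-\gamma/2}$. Since $\mu(1-4\gamma)-1=6\gamma\mu$, assumption \eqref{hyp} gives
\begin{equation}\label{sigma}
\sigma:=\sum_{N'<k<N}|\tau_k|\le N^{-5\gamma}.
\end{equation}

\emph{Step 1: a circle on which the partial sum has size $R$.}
Let $S_0=\sum_{k\le N'}c_kz^k$, and choose $r>0$ with $\max_{|z|=r}|S_0|=R$. Cauchy's estimate for $c_{k_0}$ gives $r\le\rho$. Put $\theta_1=1/(N'D)$ and $r_1=re^{\theta_1}\le Re^{2/D}$. As $\deg S_0\le N'$, we have $|S_0|\le Re^{1/D}$ for $|z|\le r_1$. As $\deg f\le D$, we also have
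\begin{equation}\label{fbound}
|f|\le e^2B,\qquad|f_w|\le e^2BD\qquad\text{for }|z|,|w|\le Re^{2/D}.
\end{equation}
Let $N'<k<N$, and suppose that $\sum_{k'<k}c_{k'}z^{k'}$ is bounded by $Re^{2/D}$ on $|z|\le r_1$. The number $c_k$ is $\tau_k$ times the coefficient of $z^{k-M}$ in $f$ evaluated on this partial sum. Hence $|c_k|r_1^k\le e^2Br_1^M|\tau_k|\le C|\tau_k|$. By \eqref{sigma}, $C\sigma\le R(e^{2/D}-e^{1/D})$ for large $N$, so the assumed bound persists by induction. Therefore $S=\sum_{k<N}c_kz^k$ satisfies
\begin{equation}\label{Sbound}
|S-S_0|\le C\sigma,\qquad|S|\le Re^{2/D}\qquad\text{for }|z|\le r_1.
\end{equation}

\emph{Step 2: a power of $S$ whose maximal term lies just below $N$.}
The function $\Phi(\theta)=\log\max_{|z|=re^\theta}|S/R|$ is convex, by the three circles theorem. Its slopes are at least $1$, because $S(0)=0$. By \eqref{Sbound}, $\Phi(0)\ge-C\sigma$ and $\Phi(\theta_1)\le2/D$. Comparing with the chord over $[\theta_1/2,\theta_1]$, we see that the slopes on $[0,\theta_1/2]$ are at most $6N'\le N$.

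Divide $[0,\theta_1/2]$ into $\lceil D\rceil+1$ intervals of equal length $\delta$, so that $1/\delta\le CN^{1-2\gamma}$. The mean slopes of $\Phi$ on them form a nondecreasing sequence in $[1,N]$. Thus two adjacent intervals, meeting at some point $\theta_*$, have mean slopes
\[
\nu\le\nu'\le\nu N^{1/D}.
\]
Put $r_*=re^{\theta_*}$ and $m=\lfloor(N-2\Delta)/\nu\rfloor$, so that $1\le m\le N$. Write $(S/R)^m=\sum_kd_kz^k$, and let $n$ maximize $|d_n|r_*^n$. There are at most $N^2$ terms. Together with Cauchy's estimate, this gives
\begin{equation}\label{maxterm}
|d_n|r_*^n\ge N^{-2}e^{m\Phi(\theta_*)},\qquad|d_n|r_*^ne^{\pm n\delta}\le e^{m\Phi(\theta_*\pm\delta)}.
\end{equation}
It follows that
\[
m\nu-\frac{2\log N}\delta\le n\le m\nu'+\frac{2\log N}\delta.
\]
Now $m\nu=N-2\Delta+O(N')$ and $m(\nu'-\nu)=O(N^{1-\gamma}\log N)$. Hence $n=N-2\Delta+o(\Delta)$, and the integer $l=N-M-n$ satisfies
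\[
N'<\Delta\le l\le3\Delta.
\]
Moreover $m\Phi(\theta_*)\ge-C\sigma N\ge-\Delta$, $r_*\le\rho e^{\theta_1}$, $N\theta_1\le\Delta$ and $\rho\ge\rho_0$. So the first inequality in \eqref{maxterm} yields
\begin{equation}\label{dn}
|d_n|\ge\rho^{-N}e^{-C\Delta}.
\end{equation}

\emph{Step 3: moving the maximal term onto the small divisor.}
Let $\varphi=(z/R)^l(w/R)^m$. Then $\|\varphi\|_R=1$, and $\deg\varphi\le N$ because $m\le n$. The formal series $\xi=\partial_\eta W_{f+\eta\varphi}|_{\eta=0}$ satisfies
\[
\xi=Tu,\qquad u=h+A\xi,\qquad\text{where }h=\varphi(z,W_f),\quad A=f_w(z,W_f).
\]
Modulo $z^N$ we may replace $W_f$ by $S$ in $h$ and $A$. Let $|u|_*=\max_{k\le N-M}|u_k|r_*^k$. By the choice of $n$ and $l$,
\[
h_{N-M}=R^{-l}d_n,\qquad|h|_*=|h_{N-M}|r_*^{N-M}.
\]
By \eqref{fbound} and \eqref{Sbound}, $|A|_*\le e^2BD$. Since $z^l$ divides $h$, it also divides $u$ and $\xi$, so $\xi_k=0$ for $k\le N'$. Therefore
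\[
|u-h|_*\le|A|_*\sum_{N'<k\le N-M}|\xi_k|r_*^k\le CD\sigma|u|_*\le\tfrac14|u|_*.
\]
This implies $|u-h|_*\le\frac13|h|_*$, and hence $|u_{N-M}|\ge\frac23|h_{N-M}|$. By \eqref{scales} and \eqref{dn},
\[
|\xi_N|=|\tau_Nu_{N-M}|\ge\rho^{-N}e^{\varepsilon_iN-C\Delta}.
\]
The polynomial $\eta\mapsto c_N(f+\eta\varphi)$ has degree at most $N$ and derivative $\xi_N$ at $0$. By Bernstein's inequality, its modulus is at least $|\xi_N|/N^2$ at some real $\eta$ with $|\eta|\le1/N$. Since $\Delta=o(\varepsilon_iN)$, the monomial $g=\eta\varphi$ has the required properties.
\end{proof}

\begin{theorem}\label{div}
Let $\alpha$ be irrational and not a Brjuno number, and let $T$ satisfy \eqref{hyp} with $\mu>1$. Then $W_f$ diverges for all $f$ in a dense $G_\delta$ subset of $\mathcal E$.
\end{theorem}

\begin{proof}
For an integer $G\ge1$, the set $\mathcal O_G$ of those $f$ with $|c_k(f)|>G^k$ for some $k$ is open. The series $W_f$ diverges for $f\in\bigcap_G\mathcal O_G$. By Baire's theorem, it suffices to show that $\mathcal O_G$ is dense.

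Fix a real polynomial $f_0$, and numbers $R\ge1$ and $0<\delta<1$. Put $B=\|f_0\|_R+1$ and $\rho_0=1/G$. By \eqref{scales} we can choose $i_0$ with $N_{i_0}\ge\deg f_0$ and $\sum_{i\ge i_0}1/N_i<\delta$. We also take it so large that, for $i\ge i_0$, Lemma \ref{step} applies, $N_i\le N_{i+1}^\gamma$ and $|\tau_{N_i}|\ge N_i$.

Let $N=N_{i_0}$. Adding $\pm N^{-1}(z/R)^{N-M}$ to $f_0$ changes $c_N$ by $\pm N^{-1}\tau_NR^{M-N}$. For one of the signs we obtain $|c_N|\ge R\rho^{-N}$ with $\rho=R$. Now apply Lemma \ref{step} for $i=i_0+1,i_0+2,\dots$, with $k_0=N_{i-1}$, as long as $\rho\ge\rho_0$. Each application multiplies $\rho$ by $e^{-\varepsilon_i/2}$. Since $\sum\varepsilon_i=\infty$, we reach $\rho<1/G$ after finitely many steps. The resulting polynomial $f$ belongs to $\mathcal O_G$ and satisfies $\|f-f_0\|_R<\delta$.
\end{proof}

\section{Examples}\label{s4}

The first example is scalar. It covers the rational orders and the orders that are extremely well approximated by rationals.

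\begin{example}\label{ex1}
Let $h$ be a primitive of
\[
h'(p)=3p+\frac{1+p}{1+p^2}.
\]
Then $1\le h''\le5$, so the Legendre transform $h^*$ is real-analytic and uniformly convex on $\R$. The Taylor coefficients of $h'$ at $0$ of order at least two are $\pm1$. Consider
\[
L(y,v)=h^*(v)-y/\kappa_1.
\]
By \eqref{Kpow}, the functions $p=s^\alpha$, $v=h'(s^\alpha)$ and $y=Jv$ solve \eqref{EL}. So $y$ is a nondegenerate minimizer, by Remark \ref{rconv}.

Let $\alpha$ be rational, and choose $k\ge3$ with $m=k\alpha\in\mathbb Z$. Apply Propositions \ref{pJ} and \ref{pR}, with $E=m+1$, to the expansion of $v$ in powers of $s^\alpha$. Up to $O(s^{m+1})$, the function $y$ is a finite combination of powers of $s$ and of such powers multiplied by $\log s$. The coefficient of $s^m\log s$ is $\pm\omega_m\ne0$. Hence $y$ has no convergent series at $b$.

Let $\alpha$ be irrational. The coefficient of $z^k$ in $\hat y$ is then $\pm\lambda_k$ for $k\ge3$. Since $\di{(q_j-1)\alpha}\to\di\alpha>0$, formula \eqref{mult} gives, for all $k\ge1$ and all large $j$,
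\begin{equation}\label{lam}
|\lambda_k|\le\frac{Ck^{-\alpha}}{\di{k\alpha}},\qquad|\lambda_{q_j-1}|\le Cq_j^{-\alpha},\qquad|\lambda_{q_j}|\ge C^{-1}q_j^{-\alpha}q_{j+1}.
\end{equation}
So the series diverges whenever $\sup_j(\log q_{j+1})/q_j=\infty$.
\end{example}

To use Theorem \ref{div} we need an operator that smooths by more than one derivative, whereas $J$ and $K$ have order $\alpha$. In the next two examples a commutator supplies the missing order.

\begin{example}\label{ex2}
Let $\alpha$ be irrational and not a Brjuno number, and let $d=2$. Put $\mu=1+\alpha$ and $\mathcal Cg=J(sg)-sJg$. By Remark \ref{rexp}, up to a power series in $s$ alone, $\mathcal C$ acts on expansions by
\begin{equation}\label{comm}
s^\beta\mapsto\left[\frac{\Gamma(-\beta-\mu)}{\Gamma(-\beta-1)}-\frac{\Gamma(-\beta-\alpha)}{\Gamma(-\beta)}\right]s^{\beta+\mu}=\alpha\frac{\Gamma(-\beta-\mu)}{\Gamma(-\beta)}s^{\beta+\mu}.
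\end{equation}
Define $T$ by $M=1$ and $\tau_k=\alpha\Gamma(-k\mu)/\Gamma(\mu-k\mu)$. By the reflection formula and Stirling's formula, $|\tau_k|$ is comparable to $k^{-\mu}\di{(k-1)\alpha}/\di{k\alpha}$. In view of \eqref{cf}, assumption \eqref{hyp} holds with $m_0=0$. So there are $f\in\mathcal E$ arbitrarily close to $0$ for which $W_f$ diverges.

For such an $f$, with the abbreviations
\[
s=b-t,\qquad u=v_2-sv_1,\qquad w=y_2-sy_1-\lambda_2u^2,
\]
consider the entire Lagrangian
\[
L(t,y,v)=\frac12u^2+\frac12\big(v_1-f(su,w)\big)^2-\frac{y_2-2sy_1}{\kappa_1}.
\]
We have $K1=\kappa_1s^\alpha$ and $Ks=\frac12\kappa_1s^{1+\alpha}$. Hence \eqref{parts} gives, up to a constant that depends only on $y_a$,
\[
\mathcal L(y)=\frac1{2\Gamma(\alpha)}\int_0^\ell s^{\alpha-1}\Big[(u-s^\alpha)^2+\big(v_1-f(su,w)\big)^2\Big]ds.
\]
Thus any $y\in\mathcal F$ with
\begin{equation}\label{zero}
u=s^\alpha,\qquad v_1=f(s^\mu,w)
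\end{equation}
is a minimizer for its own boundary values. It is nondegenerate. Indeed, $(u,v_1)$ are linear coordinates in the space of $v$, and along $y$ the Hessian $L_{vv}$ has the form $du^2+(dv_1-c(t)\,du)^2$.

We now construct such a $y$. Let $G=J(s^\alpha)-\lambda_2s^{2\alpha}$, which is a power series in $s$ by Proposition \ref{pJ}. If $f$ is close enough to $0$, the map
\[
w\mapsto G-G(0)+\mathcal C[f(s^\mu,w)]-\mathcal C[f(s^\mu,w)](0)
\]
is a contraction of the closed unit ball of $C[0,\ell]$ centred at $G-G(0)$. Let $w$ be its fixed point, and set
\[
\begin{gathered}
v_1=f(s^\mu,w),\qquad v_2=s^\alpha+sv_1,\\
y_1=Jv_1,\qquad y_2=Jv_2-G(0)-\mathcal Cv_1(0).
\end{gathered}
\]
Then $u=s^\alpha$ and $y_2-sy_1-\lambda_2u^2=w$, so \eqref{zero} holds. Also $w(0)=0$.

By Theorem \ref{pos}, $w$ has an expansion, which satisfies
\[
\hat w=\hat G(s)+\hat{\mathcal C}f(sz,\hat w).
\]
Here $\hat G$ is a formal series in $s$ with $\hat G(0)=0$, and $\hat{\mathcal C}$ is the operator \eqref{comm}, which multiplies each monomial by a constant times $sz$. By induction on the degree, $\hat w$ contains only monomials $s^nz^k$ with $n\ge k$. On such series, keeping only the terms with $n=k$ is a ring homomorphism. It commutes with $\hat{\mathcal C}$ and annihilates $\hat G$. So these terms of $\hat w$ form the divergent series $W_f(sz)$. Since $\hat w=\hat y_2-s\hat y_1-\lambda_2z^2$, the minimizer $y$ has no convergent series at $b$.
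\end{example}

Examples \ref{ex1} and \ref{ex2} extend to any higher dimension: add $\frac12v_i^2$ to $L$ for each new component, with zero boundary values. Together they cover every order that is not a Brjuno number. This completes the proof of Theorem \ref{main}.

The Lagrangian of Example \ref{ex2} depends on time and need not be convex. In dimension three both features can be removed.

\begin{example}\label{ex3}
Let $\alpha$ be irrational and not a Brjuno number. We construct an analytic Lagrangian $L(y,v)$ on $\R^3\times\R^3$, uniformly convex in $(y,v)$ and with bounded second derivatives, together with boundary values for which the unique minimizer in $\mathcal F$ has no convergent series at $b$.

Let $T=(\mathbf Kz-z\mathbf K)(z\mathbf J-\mathbf Jz)$, where $z$ denotes multiplication by $z$. Then $M=4$ and
\[
\tau_k=(\kappa_k-\kappa_{k-1})(\lambda_{k-3}-\lambda_{k-2}).
\]
The derivative of $\Gamma(x)/\Gamma(x+\alpha)$ is asymptotic to $-\alpha x^{-1-\alpha}$, so $|\kappa_k-\kappa_{k-1}|$ is comparable to $k^{-1-\alpha}$ for large $k$. By \eqref{lam} and \eqref{cf}, assumption \eqref{hyp} holds with $\mu=1+2\alpha$ and $m_0=2$. Choose $f\in\mathcal E$ with $W_f$ divergent and $F\in\mathcal E$ with $F_w=f$. Put
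\[
H_1(y,p)=y_3/\kappa_1+\tfrac12(y_1+p_3y_2)^2+F(p_3,\,p_2-p_3p_1).
\]
We consider \eqref{formal} with $y_b=p_b=0$ throughout. For $H_1$ it gives $P_3=z$. With $U=Y_1+zY_2$ and $W=P_2-zP_1$, it also gives
\[
Y_1=-\mathbf J[zf(z,W)],\quad Y_2=\mathbf Jf(z,W),\quad P_1=\mathbf KU,\quad P_2=\mathbf K[zU].
\]
Hence $W=Tf(z,W)$, and the formal solution $(Y,P)$ diverges.

Next we deform $H_1$. For $x=(y,p)\in\R^6$, let $\psi_\zeta(x)$ have the components $\arcsin(\zeta\sin x_i)$, and set
\[
H^\zeta(x)=\tfrac12(1-\zeta)\big(|p|^2-|y|^2\big)+H_1(\psi_\zeta(x)),\qquad0\le\zeta\le1.
\]
Near the origin $H^1=H_1$. The Taylor coefficients of $\nabla H^\zeta$ of order $m$ are polynomials in $\zeta$ of degree at most $m+1$. By induction, the coefficient of $z^k$ in the formal solution for $H^\zeta$ has degree at most $2k-1$ in $\zeta$, since
\[
m+1+\sum_{i=1}^m(2k_i-1)=2k-1\qquad\text{when }\sum_{i=1}^mk_i=k-1.
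\]
Suppose that this solution converged for a set of $\zeta$ of positive measure. Its coefficients would then be bounded by $G^k$, with a single $G$, on a subset of positive measure. Remez's inequality would give convergence at $\zeta=1$, which is false. So the solution diverges for almost every $\zeta\in[0,1]$.

For small $\zeta$, the function $H_1\circ\psi_\zeta$ is analytic on $\R^6$ and its second derivatives are uniformly $O(\zeta)$. Fix a small $\zeta$ for which divergence occurs, and let $H=\delta H^\zeta$ with $\delta>0$. This only replaces $z$ by $\delta z$ in the formal solution. The function $H$ has bounded second derivatives, and it is uniformly convex in $p$ and uniformly concave in $y$. Its Legendre transform $L(y,v)=\max_p(p\cdot v-H)$ is analytic, with Hessian
\[
(dv-H_{py}dy)\cdot H_{pp}^{-1}(dv-H_{py}dy)-dy\cdot H_{yy}\,dy,
\]
which is bounded and uniformly positive.

For small $\delta$, the contraction principle gives a solution in $C([0,\ell];\R^6)$ of
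\[
y=JH_p-(JH_p)(0),\qquad p=KH_y.
\]
By Remark \ref{rconv} and strict convexity, $y$ is the unique minimizer for its boundary values, and $y_b=p_b=0$. By Corollary \ref{cformal}, its pair $(Y,P)$ diverges. If $Y$ converged, then so would the solution of $P=\mathbf KH_y(Y,P)$, by the method of majorants, because the $\kappa_k$ are bounded. Hence $Y$ diverges, and $y$ has no convergent series at $b$.
\end{example}

For scalar problems, Theorem \ref{pos} and Example \ref{ex1} leave undecided the irrational orders for which $(\log q_{j+1})/q_j$ is bounded but not summable. Our proof of necessity needs $\mu>1$ in \eqref{hyp}, and we have obtained this for general $\alpha$ only by using more than one component.

\end{document}
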